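# Nonparametric Stochastic Block Models Are Identifiable from $O(q^{4/3}\log q)$ Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment methods recover a stochastic block model from the distribution of its small subnetworks. How large these subnetworks must be is not known. Without assumptions on the parameters, the best bound for a model with $q$ blocks is $4q^2-q$ nodes, and it has been open whether $o(q^2)$ nodes suffice. In this paper, we show that $O(q^{4/3}\log q)$ nodes suffice. The edge distributions may be nonparametric, no genericity or rank condition is needed, and the model is identified among all latent variable network models. We embed the edge distributions into a reproducing kernel Hilbert space and reduce the question to separating two weighted graphs by a polynomial of low degree in each variable. We then construct such a polynomial using the structure of automorphism groups. We also show that $4q+2$ nodes determine the number of blocks.

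## 1 Introduction

Stochastic block models describe social, biological and communication networks through one discrete latent variable per node (Holland et al., 1983). Moment estimators for these models use the joint distribution of the edges among $n$ nodes. Allman et al. (2011) asked for the smallest $n$ at which this distribution determines the model. Most answers need conditions on the parameters. These include genericity or linear independence of the edge distributions (Allman et al., 2011), rank conditions (Bickel et al., 2011; Becker and Holzmann, 2018), and distinct expected degrees (Celisse et al., 2012). Models with symmetries typically violate such conditions.

Unconditional bounds come from the theory of graph limits. For binary edges and $q$ blocks, Lovász and Sós (2008) showed that $(10q)^q+q$ nodes suffice, and Lovász (2012) reduced this to $4(2q+3)^8$. Grzesik et al. (2024) obtained $4q^2-q$ and left open whether $o(q^2)$ is possible.

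In this paper, we answer that question with a bound of $O(q^{4/3}\log q)$, valid for arbitrary edge distributions. The main obstacle is that each edge is observed once, so moments are multilinear in the edges. Powers of a parameter must be simulated by several nodes from the same block. We produce such copies with determinants that share their auxiliary nodes. We then show that $O(q^{1/3}\log q)$ copies per block are enough on average.

The closest earlier argument is that of Grzesik et al. (2024). Like them, we build groups of nodes that are forced into common blocks, and we use squares of rooted graph polynomials. Their construction singles out one labelling of the connectivity matrix and uses about $q$ copies of each block. Ours leaves large interchangeable families of blocks unlabelled and compares them as multisets. Nonparametric edges are handled through the factorized kernel embedding of conditionally independent variables, as in Song et al. (2013).

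## 2 Notation

We write $[q]=\{1,\dots,q\}$, assume $q\ge2$, and take logarithms to base 2. All implied constants are absolute. Edges take values in a standard Borel space $\mathcal X$.

We fix a bounded measurable kernel on $\mathcal X$ with feature map $\phi$ and separable reproducing kernel Hilbert space $\mathcal F$. We require it to be *characteristic*, meaning that $\mathbb P\mapsto\int\phi\,d\mathbb P$ is injective (Smola et al., 2007; Sriperumbudur et al., 2008). One example is the Gaussian kernel composed with a Borel embedding of $\mathcal X$ in $\mathbb R$.

The stabilizer of $x$ in a group $G$ is $G_x$. A *section* of $G$ is a quotient of a subgroup.

## 3 Kernel Embedding of Networks

A *latent variable network model* consists of a standard probability space $\Omega$ and a symmetric measurable family of distributions $\mathbb P(\cdot|h,h')$ on $\mathcal X$. To sample $n$ nodes, we draw $h_1,\dots,h_n$ i.i.d. from $\Omega$. We then draw $X_{ij}\sim\mathbb P(\cdot|h_i,h_j)$ independently for $i<j$.

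### 3.1 Factorized Embedding

Let $\mu(h,h')=\int\phi(x)\,\mathbb P(dx|h,h')$. For a simple graph $E$ on $[n]$, conditional independence gives
$$\mathbb E\bigotimes_{ij\in E}\phi(X_{ij})=\mathbb E\bigotimes_{ij\in E}\mu(h_i,h_j).$$
Put $W_f=\langle f,\mu\rangle$ for $f\in\mathcal F$. The distribution on $n$ nodes therefore determines all the numbers $\mathbb E\prod_{ij\in E}W_{f_{ij}}(h_i,h_j)$. We call them the *moments on $n$ nodes*.

### 3.2 Rooted Polynomials

Suppose $\Omega=[q]$, with positive weights $\pi$, and let $B=W_f$ for a single $f$. A simple graph with a set $R$ of *roots* defines a function of the placement $h\in[q]^R$. Its value is $\prod_{ij\in E}B_{h_ih_j}$, averaged over the remaining *free* nodes. A *rooted polynomial of size $s$* is a linear combination of such graphs, all with the same roots and each with at most $s$ nodes.

In the next two lemmas the rows of $B$ are distinct. Proofs are in Appendix A.

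**Lemma 1 (Anchors).** There are $c\in[q]^{q-1}$ and multilinear polynomials $\ell_1,\dots,\ell_q$ such that $\ell_a(B_{bc_1},\dots,B_{bc_{q-1}})=\mathbf 1[a=b]$.

**Lemma 2 (Transfer).** If a rooted polynomial of size $s$ vanishes identically for $(\pi',B')$ but not for $(\pi,B)$, then the two models differ in a moment on $2s+q$ nodes.

## 4 Stochastic Block Models

A *stochastic block model with $q$ blocks* has $\Omega=[q]$, positive weights $\pi_a$, and edge distributions $\mathbb P_{ab}$ whose rows $(\mathbb P_{ab})_{b\in[q]}$ are distinct. The last requirement loses nothing, since blocks with equal rows can be merged.

**Proposition 3 (Number of blocks).** Suppose a latent variable network model has the same distribution on $4q+2$ nodes as a stochastic block model with $q$ blocks. Then, up to null sets and merging of equal rows, it is itself a stochastic block model with $q$ blocks.

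**Example 1.** For $\mathcal X=\{0,1\}$, latent variable network models are graphons and block models are step graphons. The distribution on $n$ nodes carries the same information as the homomorphism densities of graphs with at most $n$ vertices.

**Example 2.** Take binary edges with probabilities $x_ax_b$, where $0<x_1<\dots<x_q<1$. The distribution on $2q-1$ nodes depends only on $\sum_a\pi_ax_a^k$ for $1\le k\le2q-2$. A continuous map from these $2q-1$ parameters to $2q-2$ numbers cannot be injective. Hence at least $2q$ nodes are needed in general.

## 5 Separating Two Models

We now construct a moment on which two different models disagree. By Proposition 3, we may assume that both have $q$ blocks.

**Step 1.** Choose $f\in\mathcal F$ that separates the finitely many distinct embeddings occurring in the two models. We obtain pairs $(\pi,B)$ and $(\pi',B')$. Both matrices have distinct rows, and neither pair is a relabelling of the other.

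**Step 2.** Separate the two pairs by an ordinary polynomial. This is the main step, and its proof is in Appendix B.

**Theorem 4 (Degree bounds).** Suppose $(\pi',B')$ is not a relabelling of $(\pi,B)$. There is a polynomial $F$ in variables $u_a$ and $u_{ab}$ that vanishes at every relabelling of $(\pi',B')$ and is nonzero at $(\pi,B)$. Its degree in each variable is $O(q^{2/3}\log q)$, and
$$\sum_{a\in[q]}\deg_{u_a}F=O(q^{4/3}\log q).$$

**Step 3.** Force groups of nodes into common blocks.

**Lemma 5 (Copies).** Let $1\le n_a\le n^*$ for $a\in[q]$. There is a rooted polynomial $\Phi$, without free nodes, with the following properties.

1. Its roots are $n_a$ *copies* of each $a$, together with $O(q\sqrt{n^*\log q}+q\log q)$ auxiliary nodes. No edge joins two copies.
2. In either model, $\Phi=0$ unless there is a permutation $\sigma$ such that all copies of $a$ lie in block $\sigma(a)$, for every $a$.
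3. In the first model, $\Phi\ne0$ for some placement with $\sigma=\mathrm{id}$.

**Step 4.** Turn $F$ into a rooted polynomial. Let $d$ be its largest degree in one variable, and put $n_a=\deg_{u_a}F+\lceil2\sqrt d\rceil+1$. Take two instances $\Phi_1,\Phi_2$ of $\Phi$ with the same copies and disjoint auxiliary nodes. Replace each monomial $\prod u_a^{e_a}\prod u_{ab}^{e_{ab}}$ of $F$ by the product of:

- $\Phi_1$;
- a simple graph with $e_{ab}+e_{ba}$ edges between the copies of $a$ and of $b\neq a$, and $e_{aa}$ edges among the copies of $a$;
- $\Phi_2$, with $e_a$ of the copies of each $a$ replaced by new free nodes.

The resulting rooted polynomial $\Psi$ has size $O(q^{4/3}\log q)$. It vanishes when $\Phi_1=0$. Otherwise the copies are placed by a permutation $\sigma$. At least one copy of each $a$ remains a root in $\Phi_2$, so a free copy of $a$ contributes only from block $\sigma(a)$. Hence
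$$\Psi=\Phi_1\Phi_2\cdot F\big((\pi_{\sigma(a)})_a,(B_{\sigma(a)\sigma(b)})_{a,b}\big),$$
and the same holds for $(\pi',B')$. Thus $\Psi$ vanishes identically in the second model but not in the first, and Lemma 2 applies.

## 6 Network Size

Proposition 3 and Steps 1–4 prove our main result.

**Theorem 6 (Identifiability).** There is an absolute constant $C$ with the following property. Let $(\pi,\mathbb P_{ab})$ be a stochastic block model with $q$ blocks. Suppose a latent variable network model has the same distribution on
$$n\ge C\,q^{4/3}\log q$$
nodes. Then there is a map $\zeta:\Omega\to[q]$ with distribution $\pi$ such that $\mathbb P(\cdot|h,h')=\mathbb P_{\zeta(h)\zeta(h')}$ almost everywhere.

**Remarks:** For binary edges, the theorem says that every $q$-step graphon is forced by the densities of graphs with $O(q^{4/3}\log q)$ vertices. The bound does not depend on the edge space, the smallest weight or any separation between blocks. It concerns identification, and we make no claim about running time. We do not determine the optimal size, which lies between the $2q$ of Example 2 and the bound above.

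# Appendix

## A Proofs for Rooted Polynomials

*Proof of Lemma 1.* This dimension argument is standard for mixtures of product distributions (Chen and Moitra, 2019; Gordon and Schulman, 2022). Start with the space $V\subseteq\mathbb R^q$ of constants. Replace $V$ by $V+B_{\cdot c}V$, with entrywise products, whenever some column $c$ increases its dimension.

After at most $q-1$ steps, $V$ is closed under multiplication by every column. The columns separate the points of $[q]$, so $V=\mathbb R^q$. Pad the list of columns arbitrarily. ∎

Below, $\ell_a(h|y)$ denotes $\ell_a$ evaluated on the edges from a node $h$ to *anchor* nodes $y_1,\dots,y_{q-1}$.

*Proof of Lemma 2.* Let $\Psi(h^*)\ne0$ in the first model. Add new anchors $y$, and put
$$Q(y)=\mathbb E_h\Big[\Psi(h)\prod_{v\in R}\ell_{h^*_v}(h_v|y)\Big].$$
There are no edges among the anchors. Hence $\mathbb E_yQ(y)^2$ is a linear combination of moments on at most $2s+q$ nodes. It is zero in the second model. It is positive in the first, where $Q(c)=\Psi(h^*)\prod_v\pi_{h_v^*}$. ∎

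*Proof of Proposition 3.* Let $f$ range over a countable dense subset of $\mathcal F$. Let $\mathcal S_f\subset L^2(\Omega)$ be the support of the distribution of $W_f(\cdot,h)$. The elements of $\mathcal S_f$ are uniformly bounded.

For $r_j\in\mathcal S_{f_j}$, $j\in[q]$, and $T\subseteq[q]$, write $r_T=\prod_{j\in T}r_j$. Given $T_0,\dots,T_q$, put
$$\Delta(r,r')=\det\big(\langle r_{T_k},r'_{T_l}\rangle\big)_{k,l=0}^q .$$
Draw the $2q$ functions independently. Then $\mathbb E\Delta^2$ is a combination of moments on $2q+2(q+1)$ nodes. It vanishes for the block model, and so for both models.

By continuity, $\Delta(r,r)=0$ throughout the supports. The functions $r_T$ therefore always span a space of dimension at most $q$. Now run the procedure of Lemma 1 with elements of $\bigcup_f\mathcal S_f$ in place of columns. It cannot make $q$ steps, so these elements generate a unital subalgebra of $L^\infty(\Omega)$ of dimension at most $q$.

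Such an algebra consists of the step functions of a partition into at most $q$ sets. By symmetry, every $W_f$ is almost everywhere constant on each product of two of these sets. The same follows for $\mu$, and then for $\mathbb P(\cdot|h,h')$. So the model has at most $q$ blocks. Exchanging the two models shows that it cannot have fewer. ∎

*Proof of Lemma 5.* Call a set of $q$ nodes $v_1,\dots,v_q$ *rainbow* if they lie in distinct blocks. The rooted polynomial $\det(\ell_a(v_k|y))_{a,k}$ vanishes unless the set is rainbow. For a rainbow set in the first model, it equals $\pm1$ at $y=c$.

Let $(x_a)_{a\in[q]}$ be rainbow, and let $(v_a)_{a\in S}$ be further nodes. We *tie* $v$ to $x$ as follows. For each binary digit and each value of that digit, replace $x_a$ by $v_a$ for all $a\in S$ having that value, and require the resulting set to be rainbow. Then $v_a$ lies in the block of an $x_b$ such that $b$ and $a$ agree in every digit. So $v_a$ lies in the block of $x_a$.

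Take $t=\lceil\sqrt{n^*\log q}\rceil$ auxiliary layers of $q$ nodes. Require the first to be rainbow, and tie each of the others to its predecessor. The $k$th copies form a partial layer for each $k\le n^*$. Tie these to the auxiliary layers, at most $\lceil n^*/t\rceil$ to each.

Every required rainbow set meets $O((1+n^*/t)\log q)$ others. Colour the sets greedily so that intersecting sets have different colours, and give each colour its own $q-1$ anchors. Let $\Phi$ be the product of the corresponding determinants. No pair of nodes is used twice, and all three properties follow. ∎

## B Proof of Theorem 4

We may assume that $q$ is large, since interpolation handles bounded $q$. Put $D=\lceil10q^{1/3}\rceil$, so that $q\le D^3/1000$.

Elements of $[q]$ are now called *points*. An *item* is a point or an ordered pair of points, and a *colouring* assigns a real number to each item. Write $w=(\pi,B)$ and $w'=(\pi',B')$.

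We build $F$ as a product of factors that are nonzero at $w$. The *load* of an item is the degree of $F$ in its variable. A colouring *survives* if $F$ is nonzero there.

### B.1 Recap of Results on Permutation Groups

We use three published results. The last two were proved using the classification of finite simple groups.

**(R1)** (Dixon and Mortimer, 1996, Theorem 5.2A.) For large $m$, every subgroup of $A_m$ of index less than $\binom m3$ lies between the pointwise and setwise stabilizers of a unique set of at most two elements.

**(R2)** (Unaffected Stabilizer Theorem; Babai, 2016.) Let a permutation group $K$ of degree $n$ map onto $A_m$, where $m>\max(8,2+\log n)$. Call $x$ *unaffected* if $K_x$ maps onto $A_m$. Then the pointwise stabilizer of all unaffected elements maps onto $A_m$.

**(R3)** (Maróti, 2002, Theorem 1.1.) A primitive group of degree $n$ has order less than $n^{1+\log n}$, or is one of four Mathieu groups, or lies between $A_m^r$ and $S_m\wr S_r$ with $n=\binom ms^r$.

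A group is *$k$-tame* if it has no section $A_{k+1}$, and *tame* if it is $D$-tame. This property passes to sections and extensions.

**Lemma 7 (Shrinking orbits).** Let $k\ge D$, and let $P$ be a $k$-tame permutation group of degree at most $2q^2$. Along any decreasing chain of subgroups, the orbit of a given element shrinks at most $d_k=O(k\log q)$ times.

*Proof.* Take a maximal chain of blocks of imprimitivity from the $P$-orbit down to the element. Each link gives a primitive section $P_j$ of degree $n_j$, and $\prod n_j\le2q^2$. By (R3), $\log|P_j|=O(k\log n_j)$.

For $H\le P$, consider the image in $P_j$ of the stabilizer in $H$ of the larger block of the link. The $H$-orbit length is a product of orbit lengths of these images. When the orbit shrinks, one image therefore loses a factor of at least two in order. ∎

### B.2 Marking

We descend through stabilizer subgroups, in the spirit of Luks (1982). Suppose that the survivors under consideration lie in one orbit of a group $G$. A *refinement* multiplies $F$ by a factor and replaces $G$ by a subgroup so that this remains true.

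The basic refinement is *marking*. Let $(f_\Delta)$ be a family of polynomials permuted by $G$, and let $C=\{\Delta:f_\Delta(w)=v\}$. To mark $v$, we multiply $F$ by
$$\prod_{\Delta\notin C}(f_\Delta-v) \tag{1}$$
and pass to the stabilizer of $C$.

If some value occurs more often for the survivors than for $w$, then factor (1) for that value eliminates all of them, and we use it instead. Otherwise all values have the same multiplicities as for $w$. Every remaining survivor then takes the value $v$ exactly on $C$, so marking is a refinement.

We use single variables as the $f_\Delta$, and also products $\prod_{y\in\Delta}(\theta-u_y)$ over disjoint sets $\Delta$. For generic $\theta$, such a product distinguishes the finitely many multisets of colours that can occur on $\Delta$. Two values of $\theta$ distinguish pairs of multisets in the same way. Marking adds load 1, and only on the sets $\Delta\notin C$.

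For permutation groups $N\le P$, we say that $P$ *narrows to $N$ at load $d$* if the following holds. For every colouring $w$ and any $T$ orbits of colourings, some polynomial of load at most $d+T$ is nonzero at $w$ and vanishes on all members of these orbits outside $Nw$.

**Lemma 8 (Tame groups).** A group as in Lemma 7 narrows to the trivial group at load $d_k$.

*Proof.* While $w$ is nonconstant on an orbit of the current group, mark one of its colours in that orbit. An item is loaded only when its orbit shrinks.

Before each step and at the end, eliminate any competing orbit whose survivors have different colour counts from $w$ on some orbit of items. This costs one factor (1) per competitor. The final survivors equal $w$. ∎

### B.3 Supports and Local Symmetries

In this subsection $G\le S_q$ is *2-closed*. This means that it contains every permutation preserving all its orbits on ordered pairs. The stabilizer in $G$ of a family of binary relations is again 2-closed. The notion of support below follows Babai (2016).

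Fix a chief series $G=G_0>G_1>\cdots$. Suppose $G_{j-1}/G_j\cong A_m^t$ with $m>D$. Conjugation makes $G$ act on a disjoint union $\Lambda_j$ of $t$ sets of size $m$. We call these sets *domains* and their elements *indices*. The group $G_j$ acts trivially on $\Lambda_j$, while $G_{j-1}$ induces the product of the alternating groups. For a domain $\Gamma\subseteq\Lambda_j$, put $K_\Gamma=G_{j-1}$.

Let $x$ belong to a $G$-orbit of length at most $q$. By (R1), the image of $(K_\Gamma)_x$ determines a subset of $\Gamma$. The union of these subsets is the *support* $\operatorname{supp}x$, which depends equivariantly on $x$. Factoring the index of $G_x$ along the chief series gives
$$|Gx|\ge\prod_\Gamma\binom{|\Gamma|}{|\Gamma\cap\operatorname{supp}x|}. \tag{2}$$
Hence supports have at most two elements.

By (R2), every domain meets the support of some point, and therefore of more than $D$ points. There are thus fewer than $q$ domains, so domains have supports as well. The support of a pair of points is the union of their supports.

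Call a domain *top* if its support is empty, and *nested* otherwise. The support of a domain lies in earlier terms $\Lambda_j$, since the groups belonging to its own and later terms fix it.

If the support of a point $x$ meets a domain $\Gamma'$, then $\operatorname{supp}\Gamma'\subseteq\operatorname{supp}x$. Indeed, for any $\Gamma$, a subgroup of index at most two in $(K_\Gamma)_x$ fixes $\Gamma'$. This subgroup still induces all even permutations of $\Gamma\setminus\operatorname{supp}x$.

It follows that a nested domain has support $\{i\}$, with $i$ in a top domain. There are four kinds of point:

- *plain*, with empty support;
- *single*, supported on one top index;
- *nested*, supported on a top index $i$ and an index of a domain with support $\{i\}$;
- *double*, supported on two top indices.

An element $g\in G$ is *local to* $Z\subseteq\Gamma$ if it preserves $\Gamma$, fixes $\Gamma\setminus Z$ pointwise, and fixes every point whose support misses $Z$. Apply (R2) to the subgroup of $K_\Gamma$ that is trivial on $\Gamma\setminus Z$, acting on points and domains. We obtain:

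**(L)** If $|Z|>9+\log q$, every even permutation of $Z$ is induced by an element of $K_\Gamma$ that is local to $Z$ and fixes all domains whose support misses $Z$.

**Lemma 9 (Tameness).** Let $k\ge D$, and let $S$ be empty or the support of a single point. Consider the points and domains whose supports have no index outside $S$ in a domain larger than $k$. The group induced on them by $G_S$ is $k$-tame.

*Proof.* Every composition factor of $G$ is a composition factor of a primitive group of degree at most $q$. By (R3), the nonalternating ones have order $q^{O(\log q)}$ and are tame.

It remains to treat chief factors $A_m^t$ with $m>k$. Let $M$ be the kernel of the action. By (L) with $Z=\Gamma\setminus S$, the group $M\cap G_{j-1}$ maps onto $\mathrm{Alt}(\Gamma\setminus S)$ for every $\Gamma\subseteq\Lambda_j$.

Its image on $\Lambda_j$ is normal in the image of $G_S\cap G_{j-1}$, which is a subdirect product of these simple groups. A normal subgroup of such a product with all projections onto is the whole product. So this chief factor contributes nothing to $G_S/M$. ∎

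The next lemma is the only place where 2-closure is used. Its induction is modelled on Moore's proof that simplicial groups satisfy the extension condition (see May, 1967).

**Lemma 10 (Cutting).** Let $Z,U\subset\Gamma$ be disjoint, with $|Z|\le2$ and $|U|=\lceil10+\log q\rceil$. Suppose $g$ is local to $Z\cup U$ and preserves $Z$. Then some $g'\in G$ is local to $Z$ and agrees with $g$ on $Z$ and on all points whose support misses $U$.

*Proof.* Consider the structure on $[q]\sqcup\Gamma$ whose relations are the $G$-orbits on pairs of points and the incidence $i\in\operatorname{supp}x$. Its automorphisms are exactly the elements of $G_\Gamma$. To see this, note that an automorphism restricts to an element of $G$ by 2-closure. Moreover, an index in $\Lambda_j$ is determined by the points whose supports contain it, because $G_{j-1}$ can fix that index while moving any given other one.

For $E\subseteq\Gamma$, let $X[E]$ consist of $\Gamma\setminus E$ and the points whose supports miss $E$. If $E$ misses $Z$, let $\mathcal A(E)$ be the group of automorphisms of $X[E]$ that fix $X[E\cup Z]$ pointwise. Restriction maps $\mathcal A(E)$ into $\mathcal A(E')$ whenever $E\subseteq E'\subseteq\Gamma\setminus Z$.

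We construct disjoint sets $U_0,\dots,U_4$ and maps $\alpha_j\in\mathcal A(U_j)$ that agree wherever two are defined. Start with $U_0=U$ and the restriction of $g$.

Given $\alpha_0,\dots,\alpha_{k-1}$, choose unused disjoint sets $V_j\subset\Gamma\setminus Z$ with $|V_j|=|U_j|$ for $j<k$. Let $\gamma$ be the identity, and process $j=0,\dots,k-1$ in order.

At stage $j$, put $E=V_0\cup\dots\cup V_{j-1}$. Inductively, $\gamma\in\mathcal A(E)$ agrees with $\alpha_0,\dots,\alpha_{j-1}$. Hence
$$\beta=\gamma^{-1}\alpha_j\in\mathcal A(E\cup U_j)$$
is trivial on $X[E\cup U_j\cup U_l]$ for every $l<j$.

By (L), there is an element $c$ local to $U_j\cup V_j$ that exchanges these two sets. Put $\beta'=c^{-1}\beta c\in\mathcal A(E\cup V_j)$. This map agrees with $\beta$ on $X[E\cup U_j\cup V_j]$, which $c$ fixes pointwise. It is also trivial on $X[E\cup V_j\cup U_l]$ for $l<j$. So $\gamma\beta'$ agrees with $\alpha_0,\dots,\alpha_j$, and we take it as the new $\gamma$.

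Finally, set $U_k=\bigcup_{j<k}V_j$ and $\alpha_k=\gamma$. The five sets use $16|U|$ indices, so there is room for them in $\Gamma$.

Any two elements of the structure involve at most four indices, and hence lie together in some $X[U_j]$. The maps $\alpha_j$ therefore combine into an automorphism of the whole structure. This automorphism is $g'$. ∎

**Lemma 11 (Interchangeable parts).** Let $Y$ be a $G$-invariant set of items, none of which has two indices of its support in one domain. For $i\in\Gamma$, let $Y_i$ be the set of items of $Y$ supported at $i$, and suppose it is nonempty. The group induced on $Y$ contains a wreath product
$$N_\Gamma=A\wr\mathrm{Sym}(\Gamma)$$
that acts naturally on the parts $Y_i$ and trivially elsewhere. Here $A$ consists of all permutations of a part that extend by the identity to an element of the induced group. Moreover, $gN_\Gamma g^{-1}=N_{g\Gamma}$ for $g\in G$.

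*Proof.* Let $A_i$ be the group just described on $Y_i$. Let $N_\Gamma$ be generated by the $A_i$ and the elements local to two indices of $\Gamma$. This definition is equivariant.

By (L), some local element induces $(i\,j)(k\,l)$. Cutting it down to $\{i,j\}$ gives an element $\tau$ that exchanges $Y_i$ and $Y_j$ and fixes the rest of $Y$.

If an element local to $\{i,j\}$ fixes both indices, cutting it down to each index shows that it acts as a member of $A_i\times A_j$. This applies to $\tau^2$. Multiplying $\tau$ by a member of $A_i$ therefore makes it an involution on $Y$.

Fix $i$ and choose such an involution for every $j\neq i$. They identify the parts and generate $\mathrm{Sym}(\Gamma)$. By the preceding paragraph, they and the $A_i$ generate $N_\Gamma$. ∎

### B.4 Splitting Arrays

We next treat orbits that vary in two independent directions. In the following lemma each cell carries a variable, later replaced by a polynomial in the items. Its *colour* is its value at $w$.

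**Lemma 12 (Splitting).** Let $G$ permute the cells of $p$ arrays of size $m\times m'$, preserving arrays, rows and columns. Suppose
$$m,m'\ge64,\qquad 64p\le L,\qquad \frac m{m'},\frac{m'}m\le L,\qquad pm,\,pm'\le L^2,\qquad 2mm'\le L^3 .$$
Let $O_0$ be an orbit containing at least a third of the cells, and put $\eta=1/320$. There is a refinement of load $O(L)$ after which every orbit in $O_0$ is monochromatic or has size at most $(1-\eta)|O_0|$. The new group is the stabilizer of a family of subsets of $O_0$.

*Proof.* Until the conclusion holds, there is a unique non-monochromatic orbit $O\subseteq O_0$ larger than $(1-\eta)|O_0|$. Consider only its cells, and the sets $I$ and $J$ of rows and columns that meet it. A *class* consists of all rows, or all columns, with a given multiset of colours.

Repeat the following operations, updating $O$ each time.

- If a colour fills at least a $1/L$ fraction of $O$, mark it. This happens at most $2L$ times.
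- If a class contains more than half but not all of the rows, or of the columns, mark it. The loaded cells leave $O$, so each cell is loaded this way at most once.

When neither operation applies, every colour fills less than a $1/L$ fraction of $O$. Each row has $r\in[m'/4,m']$ cells, and each column has $r'\in[m/4,m]$. Also $|J|\ge pm'/4$. It suffices to make invariant some set containing between $\eta$ and $1-\eta$ of $O$.

**Case 1: there is one row class and one column class.** Each colour $v$ forms a biregular graph. Let $M_v$ and $M'_v$ be its random walk matrices from rows to columns and back. Drawing $v$ according to its frequency gives expectations $M$ and $M'$, the walks along $O$.

Draw three independent lists $\mathsf A,\mathsf B,\mathsf C$ of $L$ colours. Put $W=M_{\mathsf A}M'_{\mathsf B}M_{\mathsf C}$, where each factor is averaged over its list.

For a probability vector $f$, let $\|f\|^2$ be its dimension times the sum of its squared entries. Each $M_v$ preserves the uniform distribution and so does not increase this norm. By independence,
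$$\mathbb E\|fM_{\mathsf A}\|^2\le\|fM\|^2+\frac{\|f\|^2}L,\qquad \|fM\|^2\le\frac{|J|}r\le4p.$$
The same bounds hold from columns to rows. Three applications give $\mathbb E\|W(i,\cdot)\|^2\le5p$, and hence $\mathbb E\sum_jW(i,j)^2\le20/r$.

Let $E$ be the 0–1 matrix of $O$. Every array meeting $O$ contributes a singular value $\sqrt{rr'}$, and there are at least $|I|/m$ such arrays. Therefore
$$\mathbb E\sum_{(i,j)\in O}W(i,j)=\frac{\operatorname{tr}\big((EE^\top)^2\big)}{r^2r'}\ge\frac{|I|}4 .$$
By Cauchy–Schwarz, some choice of lists makes $W$ positive on at least $|O|/320$ cells of $O$. Mark these at most $3L$ colours.

For each triple of listed colours, the cells of $O$ whose row and column are joined by a path of those colours now form an invariant set. This set has at most $r^2r'/L^3\le r/2$ cells per row. Adding these sets one at a time, we reach a union containing between $\eta$ and $\frac12+\eta$ of $O$.

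**Case 2: on one side, say the rows, no class is a majority.** If a class contains more than $\eta|I|$ rows, mark it and finish. Assume that none does.

Call a colour *wide* for a class $S$ if its cells in the rows of $S$ meet more than $|J|/10$ columns. Otherwise call it *narrow*. Put $e=\lfloor|J|/L\rfloor$. Then $e\le L$ and $e+1\le r/8$.

We grow an invariant set $J_0$ of columns, starting from the empty set. Suppose the narrow colours of an unused class meet more than $e$ columns outside $J_0$. Mark that class. Inside it, mark narrow colours that meet new columns, and add their columns to $J_0$, until more than $e$ have been added. At most $L$ classes are used, each with at most $e+1$ colours, so the load is $O(L)$.

If $|J_0|$ ever exceeds $|J|/10$, it is at most $|J|/5$ at that moment, and we finish. We also finish as soon as the used classes cover more than $\eta|I|$ rows. Otherwise the process stops with the following property:

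> Every row of an unused class $S$ has at most $e$ cells outside $J_0$ whose colours are not wide for $S$.

Record for each row its two multisets, inside and outside $J_0$. We may assume that the survivors have the same counts of these records as $w$, since otherwise one factor (1) eliminates them. The displayed property then holds for the survivors too.

Call a row *good* if at least half of its cells lie outside $J_0$. At least $4/5$ of the rows are good. Choose a collection $\mathcal C$ of unused classes whose good rows form a set $C$ with $|I|/4\le|C|\le|I|/2$. For every good row $i\notin C$ and every $S\in\mathcal C$, we add a factor that vanishes whenever row $i$ of a survivor has class $S$.

Counting cells shows that there are at most $10r'\le10L^2$ pairs of a class and one of its wide colours. It also shows that each colour is wide for at most $10L$ classes. Hence at most $10L$ classes have more than $L$ wide colours. Likewise, at most $40L$ classes have wide colours filling more than $r/4$ cells of row $i$. For each class of these two kinds, use the multiset factor from (1), at load 1.

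For any other class $S$, row $i$ has at least $r/4$ cells outside $J_0$ whose colours are not wide for $S$. Choose the $e+1$ of these that carry the fewest factors from this paragraph. On each, multiply by $u-v$ for every wide colour $v$ of $S$, where $u$ is the variable of the cell. The displayed property shows that class $S$ is excluded from row $i$.

The average number of these factors per cell of the row is at most
$$\frac{10r'(e+1)}r\le10\Big(\frac{|I|}L+\frac{r'}r\Big)\le50L .$$
A chosen cell carries no more factors than at least $r/8$ other cells. It therefore carries at most $400L$ before receiving at most $L$ more.

In every remaining survivor, the good rows with class in $\mathcal C$ lie in $C$. Since the counts agree, they fill $C$. Passing to the stabilizer of $C$ completes the refinement. ∎

### B.5 Comparing Multisets of Parts

Let $P$ act on a set $Y$ of at most $2q^2$ items. A *part system* is an invariant partition of $Y$ into parts $Y_i$, grouped invariantly into domains, such that $P$ has a normal subgroup
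$$N=\prod_\Gamma A_\Gamma\wr\mathrm{Sym}(\Gamma)$$
acting naturally on the parts. We write $A_i$ for the copy of $A_\Gamma$ on $Y_i$.

A *type* is an $N$-orbit of coloured parts. Let $S(u)$ be the multiset of types of the parts of a colouring $u$. Then $u\in Nw$ exactly when $S(u)=S(w)$.

**Lemma 13 (Short lists).** Suppose that types are assigned *labels* by a $P$-equivariant map, and that:

1. the stabilizer of each part, acting on that part, narrows to $A_i$ at load $d$;
2. $P$ acts on the labels as a tame group;
3. in the group induced by the stabilizer of a label on the types with that label, the stabilizer of any type has order at most $z$.

Given $w$ and $T$ orbits of colourings, there is a polynomial, nonzero at $w$, of load at most
$$d+d_D+1+\log(|Y|z)+T.$$
It vanishes on every $u\notin Nw$ in these orbits that has the same label as $w$ in each part.

*Proof.* We will *record* certain orbits of types. Start with the stabilizer $H$ of the multiset of labels of $w$. While $H$ does not preserve $S(w)$, record an $H$-orbit $\mathcal O$ of types on which the multiplicity $S(w)$ is nonconstant. Then replace $H$ by the stabilizer $H'$ of $S(w)|_{\mathcal O}$.

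Fix a label $\nu$ of $w$, and count the steps at which $\mathcal O$ contains a type with label $\nu$. The orbit of $\nu$ shrinks in at most $d_D$ of them.

In any other such step, $H'$ is transitive on the labels of $\mathcal O$. So $S(w)$ is nonconstant on the types of $\mathcal O$ with label $\nu$, on which $H_\nu$ is transitive. The group induced on the types with label $\nu$ therefore becomes strictly smaller. The new group preserves a nonempty set of at most $|Y|$ types, so its order is at most $|Y|z$. Thus there are at most $1+\log(|Y|z)$ such steps.

Now fix one competing orbit. Its *candidates* are the members that have the same labels as $w$, part by part, and satisfy $S(u)\le S(w)$ on all orbits recorded so far. Initially the candidates lie in one $H$-orbit.

If they have a larger total multiplicity than $w$ on some $H$-orbit of types, record that orbit too, without changing $H$. No candidates remain. Otherwise all totals agree, and the next recorded inequality is an equality. The remaining candidates then lie in one orbit of $H'$.

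At the end, $S(w)$ is $H$-invariant. If a candidate has $S(u)\ne S(w)$, record the $H$-orbit of a type that it has in excess. This removes all candidates. Each competitor thus adds at most one recorded orbit.

Finally, consider a part $Y_i$ and the recorded orbits that contain a type with the label of $w|_{Y_i}$. Each gives at most one orbit of colourings of $Y_i$ under its stabilizer. By assumption 1, we can eliminate all these colourings except those of the same type as $w|_{Y_i}$.

Multiply the resulting polynomials over all parts. A survivor with the correct labels satisfies $S(u)\le S(w)$ on every recorded orbit. Hence $S(u)=S(w)$. ∎

We will use stabilizer subgroups as labels. The following lemma fixes them in all parts at once, even when different parts use different colours.

**Lemma 14 (Stabilizers).** Let $Z_i\subseteq Y_i$ be a $P$-invariant family of subsets. Suppose that the stabilizer of each part induces on $Z_i$ a tame group $P_i$ with orbits of length at most $D^2$. Write $\operatorname{Aut}_i(u)$ for the stabilizer of $u|_{Z_i}$ in $P_i$.

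There is a polynomial, nonzero at $w$, with the following property. If $u$ survives and has the same multiset of $P$-orbits of coloured parts as $w$, then $\operatorname{Aut}_i(u)=\operatorname{Aut}_i(w)$ for all $i$. Every load is at most $d_D+D^2$, and the average load on each $P_i$-orbit is at most $2d_D$.

*Proof.* A *run* for a colouring $v$ of $Z_i$ starts with the group $P_i$. At step $k$, choose a *pivot* $y_k$ in a current orbit $O_k$ on which $v$ is nonconstant. Then pass to the stabilizer of
$$C_k=\{y\in O_k:v_y=v_{y_k}\}.$$
The run ends when $v$ is constant on all orbits. The final group is the stabilizer of $v$.

The *score* of $v$ is the lexicographically least sequence $(|C_1|,|C_2|,\dots)$ over all runs, padded with $\infty$. It is $P$-invariant. In each part, choose a run attaining the score of $w$, and multiply by
$$\prod_k\ \prod_{y\in O_k\setminus C_k}(u_y-u_{y_k}).$$
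An item lies in at most $d_D$ of the sets $O_k$ and is a pivot at most once. This gives the load bounds.

Let $u$ survive, and follow the same pivots for $u$ in part $i$. As long as the two runs agree, the next pivot is allowed, and its colour class under $u$ is contained in $C_k$. If this containment is ever strict, the score of $u$ is smaller than that of $w$. The same holds if the run for $u$ continues after the run for $w$ ends. In the remaining case, the stabilizers are equal and the score of $u$ is no larger.

The two multisets of scores are equal, so no inequality can be strict. ∎

### B.6 Completing the Proof

Start with $F=1$ and $G=S_q$. The survivors are the relabellings of $w'$ at which $F\ne0$, and we stop if none remain. Call an orbit of items *active* if $w$ is nonconstant on it. Supports always refer to the current group.

Call a domain *huge* if it has more than $D^2$ indices. By (2), a point whose support meets a huge domain is single. Fewer than $D$ points are supported at any one huge index.

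**First stage.** We apply the following operations for as long as possible.

*(a) An active orbit of pairs whose supports contain no huge index.* By Lemma 9, its group is $D^2$-tame. Mark colours as in Lemma 8 until all its suborbits are monochromatic. The load is $O(D^2\log q)$.

*(b) An active orbit $O$ of one of the following three kinds.* In each case we group its items into cells forming one $G$-orbit.

| Items | Cell | Array | $L$ |
|---|---|---|---|
| double points with support $\{i,i'\}$ | $(i,i')$ | $\Gamma\times\Gamma'$ | $D$ |
| pairs whose points are supported at distinct huge indices $i,i'$ | $(i,i')$ | $\Gamma\times\Gamma'$ | $D^2$ |
| pairs of a point supported at a huge index $i\in\Gamma$ and a point $y$ with no huge index, whose orbit $G_\Gamma y$ has more than $D$ points | $(i,y)$ | $\Gamma\times G_\Gamma y$ | $D^2$ |

The cells fill these arrays, except for the diagonal when $\Gamma=\Gamma'$. Indeed, $K_\Gamma$ is doubly transitive on $\Gamma$. For distinct top domains, say with $\Gamma'$ no earlier in the chief series, $K_{\Gamma'}$ can move $i'$ freely while fixing $\Gamma$ pointwise. The stabilizer of $\Gamma'$ in $K_\Gamma$ is transitive on $\Gamma$. In the third case, $(K_\Gamma)_y$ is transitive on $\Gamma$.

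Each item lies in one or two cells, and all cells contain the same number $c$ of items. Let there be $p$ arrays of size $m\times m'$. Then $m,m'>D$.

In the first case, $pmm'c\le3q$. In the other two, we have $m,m'\le q$, both $p$ and $c$ are at most $(q/D^2)^2$, and $pm,pm'\le q^2/D^2$. So the hypotheses of Lemma 12 hold, and $c\le L$.

Use the multiset polynomial of each cell as its variable. A bounded number of applications of Lemma 12 makes every orbit with at least $pmm'/3$ cells monochromatic. For each such orbit, mark the at most $c$ colours of its items. Every active orbit in $O$ now has fewer than
$$pmm'c/3\le0.7\,|O|$$
items. The added load is $O(L)$ and falls only on $O$.

The group remains 2-closed. For pairs, a set of cells corresponds to a binary relation. For double points, encode a set $\mathcal R$ of cells by the pairs $(x,x')\in O^2$ such that
$$\operatorname{supp}x=\{i,i'\},\qquad (i,i')\in\mathcal R,\qquad \operatorname{supp}x\cap\operatorname{supp}x'=\{i\}.$$
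This relation has the same stabilizer as $\mathcal R$.

Each item takes part in (a) at most once and in (b) $O(\log q)$ times. The first stage thus puts load $O(D\log q)$ on points and $O(D^2\log q)$ on pairs.

**The remaining structure.** Every active point is now plain, single or nested. Every active pair has support $\{i\}$ for a huge index $i$. For the latter claim, note that a point $y$ with nonempty support has $|G_\Gamma y|>D$, because $\Gamma$ is top.

Let $Y$ be the set of active items that are not plain points, and let $P$ be the group induced on $Y$. Group these items into parts $Y_i$ according to their top index. Lemma 11, applied to all active items, makes this a part system. Its subgroup $N$ is induced by elements of $G$ that fix all plain active points.

Let $Z_i\subseteq Y_i$ consist of the items with support exactly $\{i\}$. By Lemma 9, $G_i$ induces a tame group on $Z_i$. Its orbits have length at most $D^2$. For points this follows from $q/D\le D^2$. For pairs, each endpoint has at most $D$ possibilities.

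By Lemma 11 again, the nested points $Y_i\setminus Z_i$ form a part system for the group $Q_i$ induced on them by $G_i$. Its normal subgroup $N_i$, extended trivially to $Z_i$, lies in $A_i$. Choose one part from each of its domains, and let $R$ be their union. Then $|R|\le q/D^2\le D$. We claim that
$$|Q_i/N_i|\le D!. \tag{3}$$

Every coset contains an element preserving $R$. It therefore suffices to show that an element $g$ fixing $R$ pointwise lies in $N_i$. After multiplying by a member of $N_i$, we may assume that $g$ also preserves every part. Let $\tau\in N_i$ be an involution exchanging a chosen part with another part. Then $\tau g\tau g^{-1}\in N_i$ preserves every part and acts on that other part as $g^{-1}$. So the restriction of $g$ to each part lies in $N_i$, which proves (3).

Apply Lemma 13 to this nested system, with domains as labels. There are at most $D$ domains, and each part has at most $D$ points. Its assumptions therefore follow from Lemma 8 and (3). So $Q_i$ narrows to $N_i$ at load $O(D\log q)$. Together with Lemma 8 on $Z_i$, this gives:

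> **(∗)** The stabilizer of $Y_i$, acting on $Y_i$, narrows to $A_i$ at load $O(D\log q)$.

**Second stage.** We may assume that the survivors agree with $w$ on inactive orbits, since otherwise one factor (1) eliminates them. By Lemmas 8 and 9, a factor of load $O(D\log q)$ makes them agree with $w$ on plain points too. We keep $G$ fixed from now on.

Suppose that some $P$-orbit of coloured parts occurs more often in the survivors than in $w$. By (∗), we can exclude it from every part where $w$ does not have it, and no survivor remains.

Otherwise Lemma 14 applies. Label a coloured part by the $N$-orbit of the pair $(i,\operatorname{Aut}_i(u))$. After multiplying by the polynomial of that lemma, every survivor has the same label as $w$ in each part. We now check the assumptions of Lemma 13.

1. The first assumption is (∗).

2. The action on top domains is tame by Lemma 9. Modulo $N$, an element of its kernel preserves every part. Such elements act on labels through the product of the tame groups induced on the sets $Z_i$. Hence the action on labels is tame.

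3. Suppose $g$ fixes the type of a coloured part $(i,v)$. Modulo $N$, it fixes $(i,v)$ itself. Every type with the same label has a representative $(i,v')$ with $\operatorname{Aut}_i(v')=\operatorname{Aut}_i(v)$, so $g$ fixes $v'|_{Z_i}$. The action of $g$ on these types thus depends only on its image in $Q_i/N_i$. By (3), we can take $z=D!$.

Lemma 13 now gives a factor of load $O(D\log q)$ after which every survivor agrees on $Y$ with a member of $Nw$. A survivor also agrees with $w$ on all other items, so it belongs to $Gw$. This is impossible, because $w'$ is not a relabelling of $w$. Hence $F$ vanishes at every relabelling of $w'$, while $F(w)\ne0$.

Over both stages, every item has load $O(D^2\log q)$, and the total load on points is $O(qD\log q)$. Since $D=O(q^{1/3})$, these are the bounds of Theorem 4. ∎
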